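# Linear-Size Verification and Synthesis for CTL\* and Beyond using Existential Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a linear-size translation of branching-time verification into Existential Horn Clauses (EHCs).

For a program of size $m$ with $k$ fairness conditions and a CTL\* formula of size $n$, Carelli and Grumberg produce $O(n(n+k))$ clauses of total size $O(n(n+k)(n+m))$. We produce six clauses of total size $O(n+m)$. Over any infinite data domain, the same bound holds for ATL\* extended with arbitrarily nested fixpoints. Synthesis from partial programs takes three more clauses. The translations are sound and relatively complete, in the same semantic sense as theirs.

We prove that first-order fixpoint logic cannot match this bound. When repeated subformulas are counted once, every computable translation of ATL\* verification of integer programs into that logic needs exponentially many equations in the worst case.

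Finally, we determine which logics have an EHC translation that is correct over all infinite background structures. They are exactly those with a set-theoretically $\Sigma_1$ satisfaction relation, and each has a translation of linear size. They include monadic second-order logic over computation trees.

## 1 Introduction

This work studies how small a sound and relatively complete Horn encoding of a temporal verification problem can be, and which specifications admit one.

Existential Horn Clauses [6] allow existential quantifiers in clause heads, together with well-foundedness requirements. Carelli and Grumberg [9] translate a fair infinite-state program and a CTL\* formula into a set of EHCs that is satisfiable exactly when the formula holds. Their rules copy the transition relation for every path quantifier and, under existential quantifiers, for every fairness condition. The result is the cubic size bound stated above.

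We strengthen their theorem in both size and scope. Our specifications are systems of fixpoint equations over ATL\* modalities, a logic we call $\mu$ATL\*. We express the whole verification problem as one game with an LTL objective. The clauses ask for a strategy in this game, and check it against a nondeterministic tester that the strategy cannot observe. One uninterpreted variable holds the memory of the strategy, so the translation never determinizes an automaton.

This gives six clauses of size $O(n+m)$ (Theorems 1–3). For CTL\* the added variables are Boolean and the data domain is arbitrary. For the full logic, completeness needs an infinite domain. Under the same conditions, synthesis of conditions and assignments takes nine clauses (Theorem 4).

Next, we compare EHCs with first-order fixpoint logic, the other main target of complete reductions. For a family of ATL\* instances, with subformulas shared, every computable reduction to that logic has exponential size (Theorem 5). No complexity assumption is needed.

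Finally, we characterize the logics that have an EHC translation correct over all infinite structures, and show that linear size is then always attainable (Theorem 6). This covers monadic second-order logic (MSO) over computation trees.

As in [9], completeness is semantic: a satisfying interpretation need not be definable in the background theory.

#### Related work

The closest work is [9], which builds on the testers of Kesten and Pnueli [14]. Beyene et al. [5] give EHC rules for safety, reachability and LTL games. Slanina et al. [19] give an automata-based deductive system for ATL\* over infinite-state systems. Our contribution relative to these works is an encoding of linear size and fixed shape, with arbitrary nesting of modalities and fixpoints.

Checking a guessed strategy against a nondeterministic automaton for the negated objective is the idea behind Safraless [16] and bounded [11] synthesis. Letting a player announce which state subformulas hold is used in [7]. For fixpoints we rely on the game of Baldan et al. [2].

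First-order fixpoint logic is applied to temporal verification in [15, 21]. Complete reductions from it to constraint solving are given in [21] and, recently, by Kura and Unno [17]. Theorem 5 shows that our bound cannot be obtained by passing through that logic. Its proof is a quantitative diagonal argument, in the spirit of the strictness of the alternation hierarchy [8].

Tsukada [20] shows that, over the integers, satisfiability of extended Horn clauses is far harder than branching-time verification. Our questions concern the size of a reduction and its independence of the theory. The link between well-foundedness and absoluteness behind Theorem 6 is classical, going back to Barwise [3] and to Väänänen's notion of symbiosis (see [12]). We add the EHC form, the uniform bounds and the application to verification.

## 2 Preliminaries

### 2.1 Existential Horn Clauses

Fix a first-order structure with equality and data domain $\mathbb D$. A variable is either a data variable or Boolean. An *assertion* is a quantifier-free formula. The size of an assertion or clause is its number of symbol occurrences.

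An EHC is either an implication $body\to\exists w: head$ or a clause $dwf(r)$. The body and the head are conjunctions of an assertion and atoms over uninterpreted predicates. Free variables are universally quantified.

A relation $r$ is *well-founded* if there is no infinite sequence with $r(y_i,y_{i+1})$ for all $i$. The clause $dwf(r)$ holds if $r$ is contained in a finite union of well-founded relations. A set of EHCs is *satisfiable* if some interpretation of its predicates by relations satisfies every clause.

**Fact 1** (Ramsey's theorem; see [18]). *If $dwf(r)$ holds, there is no infinite sequence with $r(y_i,y_j)$ for all $i<j$.*

### 2.2 $\mu$ATL\* verification

**Program.** A program is a tuple $P=(v,a,init(v),next(v,a,v'),J)$. Here $init$ and $next$ are assertions, and $J$ is a finite set of fairness assertions. The action variables $a$ are partitioned into tuples $a_g$, one for each *agent* $g$. The programs of [9] are those without agents. We write $m$ for the size of $P$, including $J$, and $S$ for the set of valuations of $v$.

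For a set $C$ of agents, a *$C$-action* is a valuation of the $a_g$ with $g\in C$. A *$C$-strategy* maps nonempty finite sequences of states to $C$-actions. An *outcome* from $s$ is an infinite sequence $s=s_0,s_1,\dots$ in which each $next(s_t,a,s_{t+1})$ holds for some $a$ extending the action chosen at $s_0\dots s_t$. As in [9], $next$ need not be total, and finite runs are ignored.

**Syntax and semantics.** Let $c$ range over assertions on $v$, and let
$$\psi::=c\mid Z_j\mid\psi\wedge\psi\mid\psi\vee\psi\mid X\psi\mid\psi U\psi\mid\psi R\psi,$$
$$\theta::=c\mid Z_j\wedge Z_l\mid Z_j\vee Z_l\mid\langle C\rangle\psi\mid[C]\psi .$$
Here $R$ is the dual of $U$, and $F,G$ are the usual abbreviations. The first three forms of $\theta$ are *local* and the last two are *modal*. A *specification* $\Phi$ is a list of equations
$$Z_1=_{\eta_1}\theta_1;\ \dots;\ Z_d=_{\eta_d}\theta_d,\qquad \eta_i\in\{\mu,\nu\}.$$
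For modal $\theta_i$, we write $C_i$ and $\psi_i$ for its coalition and path formula.

Interpret the $Z_j$ by a tuple $Y=(Y_1,\dots,Y_d)$ of sets of states. Then $\langle C\rangle\psi$ holds at $s$ if there is a $C$-strategy all of whose outcomes from $s$ satisfy $\psi$. Dually, $[C]\psi$ holds at $s$ if every $C$-strategy has an outcome from $s$ satisfying $\psi$.

Each $\theta_i$ thus defines a set $f_i(Y)\subseteq S$, monotone in $Y$. The solution $(Z_1^*,\dots,Z_d^*)$ is the usual nested fixpoint, with $Z_1$ outermost. We write $P\models\Phi$ if every initial state lies in $Z_1^*$.

The size $n$ of $\Phi$ is the number of equations and distinct path subformulas, plus the sizes of its assertions and coalitions. Counting a repeated subformula once only strengthens our upper bounds.

**Fragments.** Let $fair=\bigwedge_{c\in J}GFc$. The fair modalities abbreviate $\langle C\rangle(\neg fair\vee\psi)$ and $[C](fair\wedge\psi)$, with the negation pushed inward. Since $fair$ is shared, expanding them leaves size $O(n+m)$.

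The quantifiers $A$ and $E$ are $\langle\emptyset\rangle$ and $[\emptyset]$. A CTL\* or ATL\* [1] formula becomes a specification of linear size by giving each state subformula its own equation. We order these so that $\theta_i$ mentions only $Z_j$ with $j>i$. On total programs, taking $\psi=XZ_j$ gives the modal and alternating-time $\mu$-calculi.

### 2.3 Games

In an *LTL game*, Eve and Adam alternate along a play $w_0u_0w_1u_1\dots$ in an arbitrary graph. Eve moves from $w_t$ to $u_t$, and Adam from $u_t$ to $w_{t+1}$. A player who cannot move loses. Eve wins an infinite play if $u_0u_1\dots$ satisfies a given LTL formula.

A *finite-memory strategy* consists of a finite set $M$, an initial element $q_0\in M$, and a partial map $\sigma(w,q)=(u,q')$. The following is the standard consequence of determinization and of positional determinacy of parity games on arbitrary graphs [23].

**Fact 2.** *LTL games are determined. Eve has a single finite-memory strategy that wins from all her winning positions $w$.*

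The *set game* of $P$ and $\Phi$ is played on pairs $(i,s)$. Eve chooses $Y$ with $s\in f_i(Y)$, and Adam moves to some $(j,s')$ with $s'\in Y_j$. A player who cannot move loses. Eve wins an infinite play if the least index $i$ visited infinitely often has $\eta_i=\nu$.

**Fact 3** ([2, Theorem 4.8], with the equations listed in reverse order). *Eve wins the set game from $(i,s)$ iff $s\in Z_i^*$.*

## 3 Reduction of the verification problem to EHC satisfiability

We define $Clauses(P,\Phi)$ in four steps.

**Step 1: the arena.** A position is a valuation of $w=(e,new,v,a,x)$, where $new$, $e=(e_1,\dots,e_{d+1})$ and $x=(x_1,\dots,x_d)$ are Boolean. Put
$$at_i=e_i\wedge\neg e_{i+1},\qquad valid=e_1\wedge\neg e_{d+1}\wedge\bigwedge_{i\le d}(e_{i+1}\to e_i).$$
In a valid position exactly one $at_i$ holds. Let $dia$ be the disjunction of the $at_i$ for which $\theta_i$ has the form $\langle C\rangle\psi$, and define $box$ likewise for $[C]\psi$. Primes refer to the target position $w'$. Define

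$$start=valid\wedge at_1\wedge new\wedge init(v),$$

$$step=next(v,a',v')\wedge\bigwedge_g\Big(\big(\bigvee_{i:\,g\in C_i}at_i\big)\to a'_g=a_g\Big),$$

$$\begin{aligned}eve(w,w')={}&(e'=e)\wedge(new'=new)\wedge\bigwedge_{\theta_i\text{ local}}\big(at_i\to\theta_i[v'/v,\,x'/Z]\big)\\&\wedge\big((box\wedge\neg new\wedge step)\vee((\neg box\vee new)\wedge v'=v)\big),\end{aligned}$$

$$\begin{aligned}adam(w,w')=valid'\wedge\Big(&\big(new'\wedge v'=v\wedge\bigvee_j(x_j\wedge at'_j)\big)\\ \vee\ &\big(\neg new'\wedge e'=e\wedge((dia\wedge step)\vee(box\wedge v'=v))\big)\Big).\end{aligned}$$

**Explanation of Step 1.** By setting $x_j$, Eve *claims* that $Z_j$ holds at the state reached by her move. Adam either *challenges* a claim, which starts equation $j$ at that state, or *continues* the current modal equation. Challenges divide a play into *segments*, and $new$ marks the first round of each.

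Within a modal segment, the states reached by Eve's moves form a path of $P$. For $\langle C\rangle\psi$, Eve chooses the $C$-action and Adam completes the transition. For $[C]\psi$, Adam chooses the $C$-action and Eve completes the transition in her next move.

**Step 2: the objective.** Put $Par_{d+1}=false$, and let
$$Par_i=\begin{cases}GF\,at_i\vee Par_{i+1}&\text{if }\eta_i=\nu,\\ FG\neg at_i\wedge Par_{i+1}&\text{if }\eta_i=\mu.\end{cases}$$
The objective is
$$Win=(GF\,new\wedge Par_1)\ \vee\ F\Big(new\wedge XG\neg new\wedge\bigvee_{\theta_i\text{ modal}}(at_i\wedge\psi_i[x/Z])\Big).$$
We call the resulting LTL game $\mathcal G$.

**Explanation of Step 2.** If there are infinitely many challenges, $Win$ is the parity condition of the set game. Otherwise, it says that the last segment satisfies its path formula, with Eve's claims in place of the variables.

**Step 3: the tester.** We apply the following form of the symbolic tableau construction to $\neg Win$. Its proof is in Appendix A.1.

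**Lemma 1.** *Let $\chi$ be an LTL formula of size $N$ over assertions on $u$. There are Boolean variables $b$ and assertions $\iota(b)$, $\delta(b,u,b')$, $acc(b)$ of size $O(N)$ with the following properties.*

1. *A sequence $u_0u_1\dots$ satisfies $\chi$ iff it has an accepting run. This is a sequence $b_0b_1\dots$ with $\iota(b_0)$, with $\delta(b_t,u_t,b_{t+1})$ for all $t$, and with $acc(b_t)$ for infinitely many $t$.*
2. *Some valuation $b^\bot$ satisfies $\iota(b^\bot)$, and $\delta(b^\bot,u,b^\bot)$ for all $u$.*

**Step 4: the clauses.** Let $z=(on,mem)$, where $on$ is Boolean and $mem$ is one data variable. For CTL\* we instead let $mem$ be a tuple of Booleans, as long as the longest tuple $b$ that Lemma 1 gives for a formula $\psi_i[x/Z]$. Write $y=(w,z,b)$, and similarly $y'$ and $y''$. The set $Clauses(P,\Phi)$ is:

1. $start(w)\wedge\neg on\wedge\iota(b)\to inv(y)$
2. $inv(y)\to\exists u,z':\ eve(w,u)\wedge str(w,z,u,z')$
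3. $inv(y)\wedge str(w,z,u,z')\wedge adam(u,w')\wedge\delta(b,u,b')\to inv(y')\wedge tc(y,y')$
4. $tc(y,y')\wedge tc(y',y'')\to tc(y,y'')$
5. $tc(y,y')\wedge acc(b)\wedge acc(b')\to r(y,y')$
6. $dwf(r)$

**Explanation of Step 4.** The predicate $str$ describes Eve's moves and memory updates. The predicate $inv$ covers the reachable configurations of the strategy and the tester. Clauses 4–6 exclude accepting runs. It is essential that $b$ is not an argument of $str$, as Section 4 illustrates.

**Theorem 1 (complexity).** *$Clauses(P,\Phi)$ is computable in polynomial time and consists of six clauses of total size $O(n+m)$. For a CTL\* formula and a program without agents, each predicate has at most $2|v|$ data arguments.*

The proof is in Appendix A.2.

### 3.1 Soundness

**Theorem 2 (soundness).** *Over any data domain, if $Clauses(P,\Phi)$ is satisfiable, then $P\models\Phi$.*

*Proof.* Fix a satisfying interpretation.

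**From the clauses to $\mathcal G$.** Let $w_0$ satisfy $start$, and choose $z_0$ with $on$ false. Eve maintains a value $z_t$ with $inv(w_t,z_t,b^\bot)$. This holds initially by clause 1. Clause 2 supplies a legal move $u_t$ and a value $z_{t+1}$ with $str(w_t,z_t,u_t,z_{t+1})$. By clause 3 and Lemma 1(2), every reply of Adam preserves the invariant. So Eve can always move.

Suppose that an infinite play obtained in this way violates $Win$. Take an accepting run $b_0b_1\dots$ on it, and put $y_t=(w_t,z_t,b_t)$. Since $str$ does not depend on $b$, clauses 1 and 3 give $inv(y_t)$ and $tc(y_t,y_{t+1})$ for all $t$. Clauses 4 and 5 then give $r(y_t,y_{t'})$ for all accepting times $t<t'$. This contradicts clause 6 and Fact 1. Hence Eve wins $\mathcal G$ from $w_0$.

**From $\mathcal G$ to the set game.** Fix an initial state, a start position containing it, and a strategy $\sigma$ that wins from that position. While playing the set game, Eve maintains a finite play $h$ of $\mathcal G$ consistent with $\sigma$. When the set game is at $(i,s)$, the play $h$ ends at the beginning of a segment for equation $i$ and state $s$.

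Let $Y_j$ be the set of states at which $\sigma$ claims $Z_j$ in some continuation of this segment consistent with $\sigma$. We show that $s\in f_i(Y)$.

- *$\theta_i$ is local.* The claims in the next move of $\sigma$ make $\theta_i$ true at $s$, and $s\in Y_j$ for each claimed $Z_j$.

- *$\theta_i=\langle C\rangle\psi$.* We construct a $C$-strategy by attaching to each finite sequence of states that it can produce a continuation of the segment with those states. The strategy plays the $C$-action chosen by $\sigma$ at the end of that continuation. For each possible successor state, we fix a continuing move of Adam that produces it, and append the reply of $\sigma$.

  Every outcome now corresponds to an infinite segment consistent with $\sigma$. By $Win$, this segment satisfies $\psi[x/Z]$. Each claim of $Z_j$ is made at a state of $Y_j$, and the variables occur positively. So the outcome satisfies $\psi$ under $Y$.

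- *$\theta_i=[C]\psi$.* Given a $C$-strategy, let Adam follow it and never challenge. He can always continue, and $\sigma$ always has a reply. The states of the segment form an outcome, which satisfies $\psi$ under $Y$ for the same reason.

Eve therefore plays $Y$. If Adam answers $(j,s')$, she extends $h$ by a continuation witnessing $s'\in Y_j$, followed by the challenge of that claim.

An infinite play of the set game thus yields a play consistent with $\sigma$ that has infinitely many challenges and the same sequence of equations. That play satisfies $Par_1$, so Eve wins the set game. By Fact 3, the initial state lies in $Z_1^*$. ∎

### 3.2 Relative completeness

**Theorem 3 (relative completeness).** *Suppose that $\mathbb D$ is infinite or that $\Phi$ is a CTL\* formula. If $P\models\Phi$, then $Clauses(P,\Phi)$ is satisfiable.*

*Proof.* **From the set game to $\mathcal G$.** By Fact 3, Eve has a winning strategy in the set game from $(1,s)$ for each initial $s$. She simulates it in $\mathcal G$. When a segment begins at $(i,s)$, the strategy supplies $Y$ with $s\in f_i(Y)$. Throughout the segment she claims $Z_j$ exactly at the states of $Y_j$.

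- If $\theta_i$ is local, these claims give a legal move.
- If $\theta_i=\langle C\rangle\psi$, she follows a witnessing $C$-strategy.
- If $\theta_i=[C]\psi$, consider the game from $s$ in which Adam chooses $C$-actions and Eve completes transitions, with objective $\psi$ under $Y$. Adam's earlier choices under a fixed strategy can be recomputed from the states. A winning strategy for him would therefore be a $C$-strategy with no outcome satisfying $\psi$. None exists, so by Fact 2 Eve wins this game. She follows her winning strategy in it.

Eve can always move, and an infinite segment satisfies its path formula. Each challenge is a legal move of Adam in the set game, so a play with infinitely many challenges satisfies $Par_1$. Thus Eve wins $\mathcal G$ from every start position.

By Fact 2, she does so with one finite-memory strategy $(M,q_0,\sigma)$. If $mem$ ranges over an infinite domain, it has at least $|M|$ values.

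**Boolean memory for CTL\*.** Here we construct the strategy directly. In equation $i$, Eve claims $Z_j$ iff $Z_j$ occurs in $\theta_i$ and the state is in $Z_j^*$. Every segment then begins at a pair $(i,s)$ with $s\in Z_i^*=f_i(Z^*)$. Each challenge increases $i$, so there are finitely many challenges. Local equations and equations $A\psi$ need no further choices.

For $E\psi$, take the tester of $\psi[x/Z]$. Form the graph on pairs $(s,b)$ whose edges combine a transition of $P$ with a tester transition that reads $s$ and Eve's claims at $s$. Call a pair *good* if some infinite path from it visits accepting pairs infinitely often. For each good pair, fix the first edge of a shortest nonempty path to a good accepting pair. Along these edges the distance decreases until an accepting pair is reached, so accepting pairs recur forever.

At the start of the segment, Eve chooses $b$ such that $\iota(b)$ holds and $(s,b)$ is good. Such a $b$ exists by Lemma 1(1). She then follows the fixed edges. This strategy wins and stores only $b$, so again $mem$ has at least $|M|$ values.

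**From $\mathcal G$ to the clauses.** Choose a surjection $\rho$ from the values of $z$ onto $M$, with $\rho(z)=q_0$ whenever $on$ is false. Let
$$str(w,z,u,z')\iff\sigma(w,\rho(z))=(u,\rho(z')).$$
Let $inv$, $tc$ and $r$ be the least relations satisfying clauses 1, 3, 4 and 5.

Every tuple in $inv$ is reached by a finite play consistent with $\sigma$, together with a partial run of the tester. So $\sigma$ gives a legal move there. Since $\rho$ is onto, clause 2 holds.

An infinite $r$-chain would extend such a finite play to an infinite play, consistent with $\sigma$, that has an accepting run for $\neg Win$. This is impossible. Hence $r$ is well-founded and clause 6 holds. ∎

*Remark.* Linear size is optimal for translations that are correct under every interpretation of the background symbols, since the answer can depend on $\Omega(n+m)$ distinct relation symbols.

The assumption on $\mathbb D$ is also unlikely to be removable. Over a fixed finite domain, $dwf$ means irreflexivity, and EHC satisfiability is in NEXPTIME by guessing truth tables. Finite-state ATL\* model checking is 2EXPTIME-hard [1]. A polynomial-time translation for that case would imply NEXPTIME = 2EXPTIME.

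## 4 Case study: a robot with uncertain steps

A robot starts at $pos=0$ on the integer line. In each step agent 1 chooses a direction, and the robot moves nondeterministically by 1, 2 or 3 units. Consider
$$\langle\{1\}\rangle\big(GF(pos\ge10)\wedge GF(pos\le-10)\big).$$

No strategy depending only on $pos$ satisfies it. With unit steps, such a strategy either moves monotonically or eventually oscillates between adjacent points. A strategy that remembers which threshold to reach next does satisfy it. The proof of Theorem 3 turns this strategy into a solution that uses two memory states.

Now consider the false specification $\langle\{1\}\rangle(X(pos>0)\wedge X(pos<0))$. Let Eve make no claims, so that Adam cannot challenge. An accepting run for $\neg Win$ must commit in its first valuation to $X(pos\le0)$ or to $X(pos\ge0)$. If $str$ could read $b$, Eve could move against that commitment, and the clauses would certify the specification. In our clauses the same move faces both runs, and one of them accepts.

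## 5 Synthesis from partial programs

We use the partial programs of [9]. The state is $v=(pc,v_r)$, and $H$ is a set of holes at distinct locations. We count $H$ in the size $m$. A *resolving function* $\Psi$ fills the holes as follows.

- A *condition hole* $\langle l,l_t,l_f\rangle$ receives a predicate on $v_r$. Control moves from $l$ to $l_t$ or $l_f$ according to its value, and $v_r$ is unchanged.
- An *assignment hole* $\langle l,l'\rangle$ receives a total relation from $v_r$ to $v'_r$. Control moves from $l$ to $l'$, and $v_r$ is updated by that relation.

The program $P_\Psi$ is $P$ with these transitions added.

For a Boolean variable $\beta$, define
$$\begin{aligned}next^\beta={}&next\ \vee\ \Big(\beta\wedge\bigvee_{\langle l,l'\rangle\in H}(pc=l\wedge pc'=l')\Big)\\&\vee\Big(v'_r=v_r\wedge\bigvee_{\langle l,l_t,l_f\rangle\in H}\big(pc=l\wedge((\beta\wedge pc'=l_t)\vee(\neg\beta\wedge pc'=l_f))\big)\Big).\end{aligned}$$

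The assertion $next$ occurs once in clause 2 and once in clause 3. Replace both occurrences by $next^\beta$. Add an atom $fill(v,v'_r,\beta)$, over the source and target variables of that occurrence, to the head of clause 2 and to the body of clause 3. In clause 2, quantify $\beta$ existentially. Then add:

7. $\top\to\exists\beta:\ fill(v,v'_r,\beta)$
8. $fill(v,v'_r,\beta)\wedge fill(v,v'_r,\beta')\to\beta=\beta'$
9. $\big(\bigvee_{\langle l,l'\rangle\in H}pc=l\big)\to\exists v'_r,\beta:\ \beta\wedge fill(v,v'_r,\beta)$

**Theorem 4 (soundness and relative completeness).** *These nine clauses have size $O(n+m)$. Every solution determines a resolving function $\Psi$ with $P_\Psi\models\Phi$. Conversely, if such a $\Psi$ exists, and $\mathbb D$ is infinite or $\Phi$ is a CTL\* formula, then the clauses are satisfiable.*

*Proof.* The additions have size $O(m)$. Clauses 7 and 8 say that $fill$ is the graph of a total Boolean function $\lambda(v,v'_r)$. Resolve a condition hole at $l$ by $\lambda((l,v_r),v_r)$, and an assignment hole at $l$ by $\lambda((l,v_r),v'_r)$. Clause 9 says exactly that the assignments are total. As the locations are distinct, every resolving function arises in this way.

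For a fixed such $fill$, the added atoms force $\beta=\lambda(v,v'_r)$. The modified clauses 1–6 are then equivalent to $Clauses(P_\Psi,\Phi)$, over the background structure expanded by $\Psi$. Apply Theorems 2 and 3. ∎

## 6 A lower bound for first-order fixpoint logic

A *fixpoint system*, or $\mu$CLP [21, 17], consists of equations $W_i(\bar x_i)=_{\eta_i}\gamma_i$ for $1\le i\le d$, and a closed query. The $\gamma_i$ and the query are first-order formulas of integer arithmetic in which the $W_j$ occur positively. The system is *valid* if its nested solution satisfies the query.

We use its standard evaluation game [13], played from the query with all formulas in negation normal form. The verifier moves at $\vee$ and $\exists$, and the refuter at $\wedge$ and $\forall$. An atom $W_i$ is unfolded, with priority $2(d-i)+2$ if $\eta_i=\nu$ and $2(d-i)+1$ otherwise. An arithmetic literal loops, with priority 0 if it is true and 1 if it is false. All other positions have priority 0. The system is invalid iff the refuter can force the largest recurring priority to be odd.

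**Theorem 5 (lower bound).** *Let $\tau$ be a computable map that sends each one-agent program $P$ over linear integer arithmetic, and each specification $\Phi$ of the form $\langle\{1\}\rangle\psi$, to a fixpoint system that is valid iff $P\models\Phi$. For every $N\ge1$ there is an instance of size $O(N)$, with repeated subformulas counted once, on which $\tau$ produces at least $2^{N-1}$ equations.*

*Proof.* **The specification.** Read Boolean variables $p_1,\dots,p_N$ as a binary number, with $p_1$ most significant. Define
$$\alpha_0=true,\qquad\beta_j=GF(\alpha_{j-1}\wedge p_j),\qquad\alpha_j=\alpha_{j-1}\wedge(p_j\vee\neg\beta_j).$$
These formulas have $O(N)$ distinct subformulas, also after pushing negations inward. Let $\Phi_N=\langle\{1\}\rangle\beta_N$.

On an infinite path, let $L$ be the largest number that occurs infinitely often. We claim that $\beta_j$, whose value is the same on all suffixes, equals the $j$th bit of $L$. Assume this for smaller indices. Then $\alpha_{j-1}$ says that, among the first $j-1$ bits, the current number has a 1 wherever $L$ does. For a number at most $L$, this means that its first $j-1$ bits equal those of $L$. Eventually all numbers are at most $L$, and $L$ itself recurs. The claim follows. In particular, $\beta_N$ says that $L$ is odd.

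**The program.** For an index $t$ of a partial computable function $\{t\}$, define a counter program $P_{t,N}$ with one initial state. It stores a finite sequence $h$ of integers, initially empty, and repeats these steps.

1. It computes $\{t\}(N,h)$, expected to be a player and a priority below $2^N$.
2. It displays the priority on $p_1,\dots,p_N$ for one step. At all other times it displays 0.
3. It appends an integer to $h$. The agent chooses this integer if the player is the refuter. Otherwise it is chosen nondeterministically.

The display uses integer variables with $o_0=0$ and $o_j=2o_{j-1}+1$ or $o_j=2o_{j-1}$ according to $p_j$, where $o_N$ is the displayed number. Apart from the display and the constant $N$, the program depends only on $t$. So for fixed $t$ it has size $O(N)$.

**Diagonalization.** Fix a computable convention by which every integer denotes a legal move at every position of an evaluation game. By Kleene's recursion theorem, there is an index $t$ such that $\{t\}(N,h)$ is computed as follows. First compute $\Sigma=\tau(P_{t,N},\Phi_N)$. If $\Sigma$ has at least $2^{N-1}$ equations, return the refuter and priority 0. Otherwise, return the owner and priority of the position reached by the moves $h$ in the evaluation game of $\Sigma$. This function is total, and its priorities are below $2^N$.

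Suppose that $\Sigma$ has fewer than $2^{N-1}$ equations. Then $P_{t,N}$ simulates its evaluation game, with the agent as refuter. The additional zeros do not change the largest recurring priority. Hence $P_{t,N}\models\Phi_N$ iff $\Sigma$ is invalid, which contradicts the correctness of $\tau$. ∎

By Theorems 1–3, the same instances have EHC encodings of size $O(N)$.

## 7 Logics that reduce to EHC satisfiability

In this section a *Kripke structure* is a tuple $K=(S,I,T,\ell,L)$. The set $S$ is infinite, $I\subseteq S$, $T\subseteq S\times S$, and $L\subseteq S\times\{0,\dots,\ell-1\}$ is a labelling. A *logic* is an isomorphism-invariant relation $K\models\varphi$ between such structures and binary words. We identify $\varphi$ with the finite set consisting of $|\varphi|$ and the positions of its ones, counted from 0.

An *instance* consists of a word $\varphi$ and a program $P$ with label assertions $c_0,\dots,c_{\ell-1}$. The program has no agents and at least one data variable. Its fairness conditions are among the labels, and the labels count towards $m$. Over an infinite domain, $P$ defines a Kripke structure $K_P$.

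A *generic translation* is a computable map from instances to EHC sets over the same background symbols. In every infinite structure interpreting these symbols, its output must be satisfiable iff $K_P\models\varphi$.

A logic is $\Sigma_1$ if its satisfaction relation is defined by a parameter-free set-theoretic formula $\exists y\,\Theta_0$, where all quantifiers of $\Theta_0$ are bounded. We work in ZFC and use the following standard facts [4].

- $\Sigma_1$ relations are closed under $\wedge$, $\vee$, $\exists$ and bounded $\forall$.
- They include computations, the formation of sets of finite sequences, and first-order satisfaction in set structures.
- A $\Sigma_1$ formula that holds in a transitive set is true.

**Theorem 6 (characterization).** *For a logic, the following are equivalent.*

1. *It is $\Sigma_1$.*
2. *It has a generic translation.*
3. *It has a generic translation with $O(1)$ clauses, exactly one of them a $dwf$-clause, of total size $O(m+|\varphi|)$.*

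*The constants depend only on the logic.*

*Proof.* Clearly (3) implies (2).

**(2) implies (1).** Regard $K$ itself as the background structure. It is described by a one-variable program whose assertions are the relation symbols for $I$, $T$ and the labels. Then $K\models\varphi$ iff there exist:

- a computation of the translation on this instance;
- relations that satisfy the resulting implications;
- for each clause $dwf(r)$, finitely many ordinal-valued functions such that every pair in $r$ decreases one of them.

This condition is $\Sigma_1$.

**(1) implies (3).** Let $\Theta(S,I,T,\ell,L,\varphi)$ be the defining formula, and let $N=\max(\ell,|\varphi|)$. Take fresh predicates $E(y,y')$, $succ(y,y')$ and $B(v,y)$, where $y,y'$ are data variables. Read $E$ as membership. Let $\Xi$ be the first-order sentence stating that there are elements $\hat S,\hat I,\hat T,\hat L,\hat\varphi,n_0,\dots,n_N$ with these properties.

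(a) $E$ is extensional, and $succ(y,y')$ holds iff $y'=y\cup\{y\}$ in the sense of $E$. The element $n_0$ has no members, and $succ(n_j,n_{j+1})$ holds for $j<N$.

(b) $B$ is the graph of a bijection from the program states onto the members of $\hat S$.

(c) The members of $\hat I$ are the $B(v)$ with $init(v)$. The members of $\hat\varphi$ are the $y$ with $\bigvee_{j\in\varphi}y=n_j$.

(d) The ordered pairs $(B(v),B(v'))$ with $next(v,v')$ exist, and are exactly the members of $\hat T$. The ordered pairs $(B(v),y)$ with $\bigvee_{j<\ell}(y=n_j\wedge c_j(v))$ exist, and are exactly the members of $\hat L$.

(e) $\Theta(\hat S,\hat I,\hat T,n_\ell,\hat L,\hat\varphi)$ holds, with $E$ in place of $\in$.

We claim that $K_P\models\varphi$ iff $\Xi$ holds under some interpretation in which $E$ has no infinite descending chain.

Given such an interpretation, the Mostowski collapse maps $(\mathbb D,E)$ isomorphically onto a transitive set. By (a), it sends $n_j$ to $j$. By (b)–(d), it sends the parameters in (e) to a copy of $K_P$ and to $\varphi$. Since $\Theta$ holds of them in a transitive set, $K_P\models\varphi$.

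Conversely, suppose that $K_P\models\varphi$, and let $\kappa=|\mathbb D|$. The program has $\kappa$ states, so take a copy of $K_P$ with state set $\kappa$. Choose $V_\alpha$ containing its components, $\varphi$, and a witness for $\Theta$. Take an elementary substructure of size $\kappa$ that contains these objects and includes the transitive closures of the components and of $\varphi$. Its transitive collapse fixes the components and $\varphi$, and satisfies $\Theta$ of them. Transporting membership along a bijection with $\mathbb D$ gives the required interpretation. This proves the claim.

It remains to write clauses. The sentence $\Xi$ is a fixed template filled with tuples of variables and quantifier-free formulas. It therefore has a prenex form
$$Q_1\xi_1\dots Q_t\xi_t\ \zeta$$
of size $O(m+|\varphi|)$, where the $\xi_j$ are tuples and $t$ depends only on $\Theta$.

Put $p_0=\top$. For $1\le j\le t$, take a fresh predicate $p_j$ and the clause
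$$p_{j-1}(\xi_1,\dots,\xi_{j-1})\to\exists\xi_j:\ p_j(\xi_1,\dots,\xi_j),$$
omitting $\exists\xi_j$ when $Q_j$ is universal.

For each $D\in\{E,succ,B\}$, introduce a predicate $\tilde D$ with one more Boolean argument, and the clause
$$\tilde D(\bar y,\beta)\wedge\tilde D(\bar y,\beta')\to\beta=\beta'.$$
Replace the occurrences $D_i(\bar y_i)$ of these predicates in $\zeta$ by fresh Booleans $\beta_i$, obtaining an assertion $\zeta'$. Add
$$p_t(\xi_1,\dots,\xi_t)\to\exists\bar\beta:\ \zeta'\wedge\bigwedge_i\tilde D_i(\bar y_i,\beta_i).$$
Finally, add $\tilde E(y,y',\beta)\wedge\beta\to r(y',y)$, the transitivity clause for $r$, and $dwf(r)$.

Given a solution, let $D(\bar y)$ mean $\tilde D(\bar y,true)$. The functionality clauses force each $\beta_i$ to be the truth value of its atom, so $\Xi$ holds. By Fact 1, $E$ has no infinite descending chain.

Conversely, take an interpretation as in the claim. Let $\tilde D$ be the graph of the characteristic function of $D$. Let $p_j$ be the truth set of $Q_{j+1}\xi_{j+1}\dots Q_t\xi_t\,\zeta$, and let $r$ be the transitive closure of the converse of $E$. All clauses then hold.

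There are $t+7$ clauses, each of size $O(m+|\varphi|)$. ∎

For an MSO sentence over the child relation and the labels, let $K\models\varphi$ mean that $\varphi$ holds in the tree of finite paths from each initial state.

**Corollary 1.** *MSO over computation trees has a generic translation with $O(1)$ clauses and total size $O(m+|\varphi|)$. The same holds for every logic with a computable translation into it.*

*Proof.* By Walukiewicz's theorem [22] (see also [10]), an MSO sentence can be effectively converted into a finite parity automaton that is equivalent to it on trees of arbitrary branching. The transitions of the automaton are first-order sentences with equality, over unary predicates named by its states.

In the acceptance game, Eve marks the children of the current node with sets of states so that the transition sentence holds. Adam selects a child and one of its marks. The tree is accepted iff Eve wins this parity game.

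A winning strategy is witnessed by the following data. First, there is a set of finite plays that contains the initial one, with a legal marking for each, and that is closed under Adam's replies. Second, for each odd priority $p$, there is an ordinal-valued function on this set that decreases along every proper extension whose added part has largest priority $p$. Such a function exists iff no infinite play through the set has $p$ as its largest recurring priority.

The existence of the automaton, and of such data for every initial state, is a $\Sigma_1$ condition. It remains so after composition with a computable translation of formulas. Apply Theorem 6. ∎

The corollary covers CTL\* with arbitrarily alternating propositional quantifiers under the tree semantics. It also covers the statement that *no* perfect-recall controller, choosing a successor at each controllable node of the computation tree, enforces a given CTL\* formula. For such controllers, both realizability and unrealizability are therefore certified by satisfiable EHC sets of linear size.

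## 8 Conclusion

Six EHCs of linear size suffice for CTL\* verification, and nine suffice for synthesis from partial programs. Over infinite domains the same bounds hold for $\mu$ATL\*, where first-order fixpoint logic can require exponential size. For translations that are correct over all infinite structures, $\Sigma_1$ definability is the exact limit of the method.

These results concern the encodings, and we have not evaluated them with a solver. The clauses of Section 3 ask for a strategy, an invariant and a termination argument, and are the natural candidates for such a study. Those of Section 7 serve to delimit what EHCs can express.

## References

1. R. Alur, T. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49, 2002.
2. P. Baldan, B. König, C. Mika-Michalski, T. Padoan. Fixpoint games on continuous lattices. POPL 2019.
3. J. Barwise. Absolute logics and $L_{\infty\omega}$. *Ann. Math. Logic* 4, 1972.
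4. J. Barwise. *Admissible Sets and Structures*. Springer, 1975.
5. T. Beyene, S. Chaudhuri, C. Popeea, A. Rybalchenko. A constraint-based approach to solving games on infinite graphs. POPL 2014.
6. T. Beyene, C. Popeea, A. Rybalchenko. Solving existentially quantified Horn clauses. CAV 2013.
7. R. Bloem, S. Schewe, A. Khalimov. CTL\* synthesis via LTL synthesis. SYNT 2017.
8. J. Bradfield. The modal mu-calculus alternation hierarchy is strict. *Theor. Comput. Sci.* 195, 1998.
9. M. Carelli, O. Grumberg. CTL\* verification and synthesis using existential Horn clauses. arXiv:2408.11502, 2024.
10. F. Carreiro, A. Facchini, Y. Venema, F. Zanasi. The power of the weak. arXiv:1809.03896, 2018.
11. B. Finkbeiner, S. Schewe. Bounded synthesis. *STTT* 15, 2013.
12. L. Galeotti, Y. Khomskii, J. Väänänen. Bounded symbiosis and upwards reflection. arXiv:2007.14718, 2020.
13. E. Grädel. Finite model theory and descriptive complexity. In *Finite Model Theory and Its Applications*. Springer, 2007.
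14. Y. Kesten, A. Pnueli. A compositional approach to CTL\* verification. *Theor. Comput. Sci.* 331, 2005.
15. N. Kobayashi, T. Nishikawa, A. Igarashi, H. Unno. Temporal verification of programs via first-order fixpoint logic. SAS 2019.
16. O. Kupferman, M. Vardi. Safraless decision procedures. FOCS 2005.
17. S. Kura, H. Unno. Solving first-order fixed-point logics via a least-to-greatest transformation based on game semantics. POPL 2027. arXiv:2607.10650.
18. A. Podelski, A. Rybalchenko. Transition invariants. LICS 2004.
19. M. Slanina, H. Sipma, Z. Manna. Deductive verification of alternating systems. *Formal Aspects Comput.* 20, 2008.
20. T. Tsukada. On computability of logical approaches to branching-time property verification of programs. LICS 2020.
21. H. Unno, T. Terauchi, Y. Gu, E. Koskinen. Modular primal-dual fixpoint logic solving for temporal verification. POPL 2023.
22. I. Walukiewicz. Monadic second-order logic on tree-like structures. *Theor. Comput. Sci.* 275, 2002.
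23. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theor. Comput. Sci.* 200, 1998.

## A Appendix

### A.1 Proof of Lemma 1

Put $\chi$ in negation normal form, which changes its size by a constant factor. The tuple $b$ has a bit $live$, a bit $b_\xi$ for each subformula $\xi$, and a flag $g_\xi$ for each until-subformula.

For $\xi=\alpha U\beta$, let $ok_\xi=\neg b_\xi\vee b_\beta$. Put
$$all=\bigwedge_\xi g_\xi,\qquad \iota=(live\to b_\chi),\qquad acc=live\wedge all.$$

The assertion $\delta$ is the conjunction of $live'=live$, the flag update
$$\Big(all\wedge\bigwedge_\xi(g'_\xi\leftrightarrow ok_\xi)\Big)\vee\Big(\neg all\wedge\bigwedge_\xi\big(g'_\xi\leftrightarrow(ok_\xi\vee g_\xi)\big)\Big),$$
and one implication for each subformula:

| $\xi$ | $b_\xi$ implies |
|---|---|
| assertion $c$ | $c(u)$ |
| $\alpha\wedge\beta$ | $b_\alpha\wedge b_\beta$ |
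| $\alpha\vee\beta$ | $b_\alpha\vee b_\beta$ |
| $X\alpha$ | $b'_\alpha$ |
| $\alpha U\beta$ | $b_\beta\vee(b_\alpha\wedge b'_\xi)$ |
| $\alpha R\beta$ | $b_\beta\wedge(b_\alpha\vee b'_\xi)$ |

The total size is $O(N)$. The flags accumulate until all are set, and then restart. So $all$ holds infinitely often iff every $ok_\xi$ does.

If the sequence satisfies $\chi$, set $live$ and give each $b_\xi$ the truth value of $\xi$. The implications hold and every $ok_\xi$ recurs, so the run accepts.

Conversely, in an accepting run, $b_\xi$ implies $\xi$ at every position, by induction on $\xi$. Only the case $\xi=\alpha U\beta$ needs acceptance. If $b_\beta$ never held from that position on, then $b_\xi$ would stay true and $ok_\xi$ would stay false. So $b_\beta$ eventually holds, with $b_\alpha$ holding until then. Since $live$ is constant and the run accepts, $b_\chi$ holds initially. This proves (1).

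For (2), let $b^\bot$ make $live$ and every $b_\xi$ false, and every flag true. ∎

### A.2 Proof of Theorem 1

Each $at_i$ has constant size. The assertion $step$ contains $next$ once, one equality for each action variable, and one $at_i$ for each member of each $C_i$. Hence $start$, $eve$ and $adam$ have size $O(n+m)$.

The substitution $[x/Z]$ is the same for all equations, so it preserves the sharing of subformulas. The rest of $Win$ adds $O(d)$ subformulas. By Lemma 1, the tester has size $O(n+m)$.

The tuples $w$, $z$ and $b$ have length $O(n+m)$. Each of the six clauses contains a bounded number of copies of these tuples and assertions, and all are written down directly from the input.

For CTL\* and a program without agents, the only data variables in these tuples are those of $v$. Each predicate takes at most two copies of $w$. ∎
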